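# The Price of Regret in Auction Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned auctions are reported with two numbers, revenue and expected ex post regret. We ask how much of the first can be bought with the second. For any number of independent additive bidders and items, an auction with total regret $\varepsilon$ exceeds the optimal Bayesian incentive compatible revenue by at most $\sqrt{2K\varepsilon}+\varepsilon$. Here $K$ is the derivative of optimal revenue with respect to the probability that bidders participate. Under mild regularity the gain $\sqrt{2K\varepsilon}$ is asymptotically attained, prior by prior, for one bidder with any number of items and for one item with any number of bidders. With many bidders and many items, regret still buys at least order $\sqrt\varepsilon$. Consequently, the zero-regret constraint used to train RegretNet has no finite Lagrange multiplier. We also give a closed-form, item-by-item auction that earns more than RegretNet reports on its largest benchmark, with less regret.

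## 1 Introduction

Myerson (1981) determined how to sell one item for maximum expected revenue. For several items the optimum is rarely known, and Dütting et al. (2022) proposed searching for it with neural networks. Their RegretNet relaxes dominant-strategy incentive compatibility (DSIC) by penalizing *expected ex post regret*, the average amount that a bidder could gain from her best misreport.

Training leaves some regret behind. With five bidders and ten items, for example, RegretNet earns 6.778 at a regret of 0.005 per bidder, while separate Myerson auctions earn about 6.72. Since the regret is small compared with the improvement, it is tempting to credit the improvement to better design. This is justified only if such regret could not have bought the improvement by itself. What, then, is the exchange rate between regret and revenue, and which feature of the market sets it?

### 1.1 Our Contribution

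We show that the relevant feature is the value to the seller of bidder participation. Suppose that each bidder shows up independently with probability $a$, and let $K$ be the slope at $a=1$ of the optimal Bayesian incentive compatible (BIC) revenue. For every prior, an auction with total regret $\varepsilon$ that beats the optimal BIC revenue $\mathrm{OPT}$ by $G$ satisfies
$$G-K\ln(1+G/K)\le\varepsilon .$$
This inequality is sharp for all $G$ and $K$.

It is also asymptotically sharp for individual priors. With one bidder or one item, and under mild regularity, the best revenue at regret $\varepsilon$ is
$$\mathrm{OPT}+\sqrt{2K\varepsilon}+o(\sqrt\varepsilon).$$
For one bidder, $K=\mathrm{OPT}$, whatever the number of items or their correlation. The law therefore holds in many settings where the optimal mechanism is unknown. For one item, $K$ is the sum of the bidders' marginal contributions to optimal revenue.

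For many bidders and items with positive Lipschitz densities, we prove a gain of at least order $\sqrt\varepsilon$ over the best zero-regret auction. We then draw consequences for Lagrangian training. Finally, in the example above, we exhibit an item-by-item auction with revenue 7.036 and regret below 0.0047 per bidder.

### 1.2 Discussion

To see why participation matters, keep an optimal allocation rule but charge the prices that would clear the market if demand were $1+\tau$ times as large. Revenue rises by about $K\tau$. A fraction of order $\tau$ of the types now prefer another option, each by an amount of order $\tau$, and regret comes to about $K\tau^2/2$. These prices violate individual rationality, which RegretNet enforces exactly. Our constructions restore it at negligible cost.

Two limits should be stated. With at least two bidders and two items, our upper bound is relative to the BIC optimum, which can exceed the DSIC optimum. In that case we also do not show that the constant $K$ is attained for each prior.

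### 1.3 Further Related Work

The standard way to remove small incentive violations is to discount all prices, an argument attributed to Nisan (Balcan et al., 2005). Rahme et al. (2021) apply it to expected regret. For one bidder they obtain $\mathrm{OPT}\ge(\sqrt{rev}-\sqrt{rgt})^2$, which they use to score learned auctions. We replace the leading loss $2\sqrt{rev\cdot rgt}$ by $\sqrt{2\,rev\cdot rgt}$ and show that this is optimal.

For many bidders, Daskalakis and Weinberg (2012), Rubinstein and Weinberg (2018) and Cai et al. (2021) combine discounts with the matching technique of Hartline et al. (2011) and Bei and Huang (2011). A discount $\eta$ loses $\eta\cdot rev+O(n\bar\varepsilon/\eta)$ when each of $n$ bidders can gain $\bar\varepsilon$. Our upper bound uses a continuum version of this matching, together with virtual-value duality in the style of Cai et al. (2016). The dependence on $K$ and the sharp form are new, but we do not give an efficient transformation. Conitzer et al. (2021) study welfare-preserving transformations for finite type spaces, including under expected regret.

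Closest in spirit, Balseiro et al. (2021) consider one bidder and one item, with regret at most $\varepsilon$ for *every* type. They find a gain of order $\varepsilon^{2/3}$, up to logarithms, when the revenue curve is locally quadratic, and they show that randomization is needed. Expected regret gives a different exponent, and a constant that does not involve curvature. The principle that second-order individual losses can have first-order market effects goes back to Akerlof and Yellen (1985). You et al. (2026) study the complementary problem that the regret of learned auctions is often underestimated.

### 1.4 Organization

Section 2 defines $K$ and states the upper bound. Section 3 gives the constructions. Section 4 treats training, Section 5 revisits reported results, and Section 6 concludes. Proofs are in Appendix A.

## 2 Revenue as a Function of Regret

### 2.1 Preliminaries

There are $n$ additive bidders and $m$ items. Bidder $i$'s value vector $v_i$ has distribution $F_i$ on a compact set $V_i\subset\mathbb R^m_{\ge0}$. Bidders are independent, but one bidder's values may be correlated across items.

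An *auction* consists of Borel allocation probabilities $g_{ij}(v)\ge0$ and expected payments $p_i(v)$ such that
$$\sum_i g_{ij}(v)\le1,\qquad 0\le p_i(v)\le v_i\cdot g_i(v).$$
These are the feasibility and individual rationality (IR) constraints built into RegretNet. When we describe an auction using auxiliary randomness, $g$ and $p$ are the averages over that randomness.

With $u_i(v_i;b)=v_i\cdot g_i(b)-p_i(b)$, revenue and total regret are
$$rev=\mathbf E\sum_i p_i(v),\qquad rgt=\sum_i\mathbf E\Big[\sup_{b_i\in V_i}u_i(v_i;(b_i,v_{-i}))-u_i(v_i;v)\Big].$$
We use completed measures, so the suprema are measurable. The $i$th summand is denoted $rgt_i$. Dütting et al. report $rgt/n$.

The *interim rules* are $x_i(v_i)=\mathbf E[g_i\mid v_i]$ and $\bar p_i(v_i)=\mathbf E[p_i\mid v_i]$. The *interim regret* $irgt$ is defined as above with these rules in place of $g_i$ and $p_i$. Clearly $irgt\le rgt$. An auction is BIC if no type can gain under the interim rules.

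Let $\mathrm{OPT}$ be the optimal BIC revenue, and let $\mathrm{OPT}_{-i}$ be the same quantity without bidder $i$. Our object of study is
$$\mathrm{Rev}(\varepsilon)=\sup\{rev: rgt\le\varepsilon\}.$$
The regret of a mixture of auctions is at most their average regret, so $\mathrm{Rev}$ is concave.

### 2.2 The Marginal Value of Participation

Let $\mathrm{OPT}(a)$ be the optimal BIC revenue when each bidder is present independently with probability $a$. The seller sees who is present, and absent bidders receive and pay nothing. Interim rules average over both the presence and the values of the other bidders.

**Definition 2.1.** The *marginal value of participation* is
$$K=\lim_{a\uparrow1}\frac{\mathrm{OPT}-\mathrm{OPT}(a)}{1-a}.$$

**Lemma 2.1.** *The limit exists, and*
$$0\le K\le\min\Big\{\mathrm{OPT},\ \sum_i(\mathrm{OPT}-\mathrm{OPT}_{-i})\Big\}.$$
*If $n=1$, then $K=\mathrm{OPT}$. If all values are independent $U[0,1]$, then $K\le 8m/(n+1)$.*

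The proof is in Appendix A.1.

### 2.3 The Upper Bound

**Theorem 2.1.** *Every auction with $G=rev-\mathrm{OPT}>0$ satisfies*
$$G-K\ln(1+G/K)\le irgt\le rgt,\tag{1}$$
*where the left side is read as $G$ if $K=0$. In particular,*
$$\mathrm{Rev}(\varepsilon)\le\mathrm{OPT}+\sqrt{2K\varepsilon}+\varepsilon .$$

**Corollary 2.1.** *Every auction certifies that $\mathrm{OPT}\ge rev-\sqrt{2\,rev\cdot irgt}$.*

Both are proved in Appendix A.2. For uniform values and regret $\bar\varepsilon$ per bidder, the gain is at most $4\sqrt{m\bar\varepsilon}+n\bar\varepsilon$. The discount bounds of Section 1.3 have a leading term of order $\sqrt{nm\bar\varepsilon}$, larger by a factor of order $\sqrt n$.

## 3 Auctions that Turn Regret into Revenue

A *menu* is a compact set of options $(x,p)\in[0,1]^m\times\mathbb R_{\ge0}$ that contains $(0,0)$. For $y\in\mathbb R^m_{\ge0}$, let $U(y)=\max(y\cdot x-p)$, and let $(x(y),p(y))$ be a Borel choice of maximizer. Along each ray from the origin, $p$ is nondecreasing. Since $U(zv)/z=\max(v\cdot x-p/z)$, the envelope theorem gives
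$$\frac{d}{dz}\frac{U(zv)}{z}=\frac{p(zv)}{z^2}\quad\text{for almost every }z>0.\tag{2}$$

A suitably distributed discount leaves every type enough surplus to afford a surcharge.

**Lemma 3.1.** *Let $\tau>0$ and $\mathbf P(Z>z)=z^{-1/\tau}$ for $z\ge1$. If type $v$ receives $x(Zv)$ and pays at most $(1+\tau)p(Zv)/Z$, her expected utility is nonnegative.*

*Proof.* By (2),
$$\mathbf E\frac{U(Zv)}Z=U(v)+\int_1^\infty\frac{p(zv)}{z^{2}}\,z^{-1/\tau}dz=U(v)+\tau\,\mathbf E\frac{p(Zv)}Z.$$
Her expected utility is therefore at least $U(v)\ge0$. ∎

### 3.1 A Single Bidder

We take an optimal menu and apply Lemma 3.1 with the full surcharge.

**Theorem 3.1.** *Let $n=1$.*

*(a) Suppose the prior has a bounded density which, along almost every ray from the origin, has one-sided limits and no upward jumps. Then, as $\varepsilon\to0$,*
$$\mathrm{Rev}(\varepsilon)=\mathrm{OPT}+\sqrt{2\,\mathrm{OPT}\,\varepsilon}+o(\sqrt\varepsilon).$$

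*(b) For all $K,G>0$, there is a sequence of single-item priors with $\mathrm{OPT}=K$, and auctions for them, such that $rev-\mathrm{OPT}\to G$ and $rgt\to G-K\ln(1+G/K)$.*

See Appendix A.3. Part (a) covers every density that is continuous on a compact convex support containing the origin. This includes Settings A, D and L of Dütting et al., and uniform values for any number of items. The appendix extends it to their Settings B, C and M.

In Setting A, with two $U[0,1]$ items, the square-root term at $\varepsilon=0.001$ is $0.033$. This is six percent of optimal revenue.

Some regularity is necessary. For finite type spaces, $\mathrm{Rev}$ is the value of a linear program and is piecewise linear.

### 3.2 A Single Item

Let $m=1$ and $V_i=[0,1]$. Write $f_i$ for the density and $h_i=(1-F_i)/f_i$, and let $\psi_i(v)=v-h_i(v)$ be the virtual value. Set $h_i=0$ above 1. Myerson's auction sells to bidder $i$ when her bid $y_i$ exceeds
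$$\theta_i(y_{-i})=\psi_i^{-1}\Big(\max\big\{0,\max_{l\ne i}\psi_l(y_l)\big\}\Big).$$
We draw independent $Z_i$ as in Lemma 3.1 and apply this rule to $y_i=Z_iv_i$. The winner pays
$$\big(\theta_i+\tau h_i(\theta_i)\big)/Z_i.\tag{3}$$
The surcharge thus falls only on the markup of the price over the competing virtual value.

**Theorem 3.2.** *Suppose each $f_i$ is positive and continuously differentiable on $[0,1]$, and each $\psi_i$ is strictly increasing. Then $K=\sum_i(\mathrm{OPT}-\mathrm{OPT}_{-i})>0$ and*
$$\mathrm{Rev}(\varepsilon)=\mathrm{OPT}+\sqrt{2K\varepsilon}+o(\sqrt\varepsilon).$$

The proof is in Appendix A.4.

### 3.3 Many Bidders and Many Items

An optimal multi-item auction need not be defined at inflated bids. We instead perturb bids by a Metropolis step (Metropolis et al., 1953), which preserves their distribution exactly.

**Theorem 3.3.** *Let $n$ and $m$ be arbitrary, and let each $F_i$ have a positive Lipschitz density on $V_i=[0,1]^m$. There is $c>0$ such that, for all small $\varepsilon$,*
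$$\mathrm{Rev}(\varepsilon)\ge\mathrm{Rev}(0)+c\sqrt\varepsilon .$$
*Moreover, the best revenue subject to $irgt\le\varepsilon$ is $\mathrm{OPT}+\Theta(\sqrt\varepsilon)$.*

The proof is in Appendix A.5.

## 4 Consequences for Training

RegretNet minimizes an empirical version of
$$\mathcal C_\rho=-rev+\sum_i\lambda_i\,rgt_i+\frac\rho2\sum_i rgt_i^2$$
and updates $\lambda_i\leftarrow\lambda_i+\rho\,rgt_i$. We consider the idealization in which the prior is known and the minimization is exact and ranges over all auctions.

**Corollary 4.1.**

*(a) Under the hypotheses of Theorem 3.1(a), 3.2 or 3.3, no zero-regret auction minimizes $\mathcal C_\rho$, for any finite $\lambda$ and $\rho$.*

*(b) Under those of Theorem 3.1(a) or 3.2, maximizers of $rev-\lambda\,rgt$ satisfy, as $\lambda\to\infty$,*
$$rgt\sim\frac K{2\lambda^2},\qquad rev-\mathrm{OPT}\sim\frac K\lambda,\qquad rev-2\lambda\,rgt=\mathrm{OPT}+o(1/\lambda).$$

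*(c) Under those of Theorem 3.1(a), with $\rho>0$ fixed and $\lambda^{(0)}\ge0$, the multiplier after $k$ updates is $\lambda^{(k)}\sim(3\rho Kk/2)^{1/3}$. The excess revenue is of order $k^{-1/3}$.*

See Appendix A.6. By part (b), subtracting the penalty from revenue removes only half of the bias. To remove it to first order, one must subtract the penalty twice.

## 5 Comparison with Reported Results

Let all values be independent $U[0,1]$. The optimal single-item revenue is $M_n=1-2(1-2^{-n-1})/(n+1)$. Put $\kappa_n=n(M_n-M_{n-1})$. For a parameter $\alpha>2$, let
$$\mu=1+\frac{1-2^{1-\alpha}}{\alpha-1},\qquad I=\frac{1-2^{2-\alpha}}{\alpha-2}.$$

Sell each item separately, as follows. Draw independent $Z_i\in[1,2]$ with $\mathbf P(Z_i>z)=z^{-\alpha}$ for $1\le z<2$, and let
$$S_i=\min\Big\{\frac1{2\mu},\ \min_{l\ne i}\frac{1-v_l}{Z_l}\Big\}.$$
Bidder $i$ wins if $v_i>1-Z_iS_i$. She then pays $1-Z_iS_i$, plus a surcharge of $Z_iS_i/\alpha$ if $Z_i<2$.

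**Theorem 5.1.** *This auction is IR and satisfies*
$$rev=mM_n+m\kappa_n\Big(1-\frac{1+I}{\mu^2}\Big),\qquad rgt\le\frac{m\kappa_nI}{2\alpha\mu^2}.$$

The proof is in Appendix A.7. We have $(M_3,\kappa_3)=(17/32,\,11/32)$ and $(M_5,\kappa_5)=(43/64,\,19/64)$. This gives the following comparison on Settings E and F of Dütting et al.

| Setting | Auction | Revenue | Regret per bidder |
|---|---|---|---|
| E: 3 bidders, 10 items | Item-wise Myerson | 5.313 | 0 |
| | RegretNet (reported) | 5.541 | 0.002 |
| | Theorem 5.1, $\alpha=17$ | 5.502 | < 0.002 |
| F: 5 bidders, 10 items | Item-wise Myerson | 6.719 | 0 |
| | RegretNet (reported) | 6.778 | 0.005 |
| | Theorem 5.1, $\alpha=8$ | 7.036 | < 0.0047 |
| | Theorem 5.1, $\alpha=48$ | 6.779 | < 0.00013 |

In Setting E, regret alone buys more than four fifths of the reported improvement. In Setting F it buys about five times the improvement. This does not mean that separate sales are optimal, since exactly DSIC methods improve on them in such settings (Wang et al., 2024). It means that a learned auction should be compared with a baseline that is allowed the same regret.

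## 6 Conclusion

Expected regret buys revenue at a square-root rate, with a coefficient governed by the marginal value of participation. The main question left open is whether, for smooth priors with several bidders and several items, the best gain at interim regret $\varepsilon$ is asymptotic to $\sqrt{2K\varepsilon}$. We have proved this as an upper bound and matched its order.

## References

- Akerlof, G. and Yellen, J. (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review*.
- Balcan, M.-F., Blum, A., Hartline, J. and Mansour, Y. (2005). Mechanism design via machine learning. *FOCS*.
- Balseiro, S., Besbes, O. and Castro, F. (2021). Mechanism design under approximate incentive compatibility. arXiv:2103.03403.
- Bei, X. and Huang, Z. (2011). Bayesian incentive compatibility via fractional assignments. *SODA*.
- Cai, Y., Devanur, N. and Weinberg, S. M. (2016). A duality based unified approach to Bayesian mechanism design. *STOC*.
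- Cai, Y., Oikonomou, A., Velegkas, G. and Zhao, M. (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*.
- Conitzer, V., Feng, Z., Parkes, D. and Sodomka, E. (2021). Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.
- Daskalakis, C. and Weinberg, S. M. (2012). Symmetries and optimal multi-dimensional mechanism design. *EC*.
- Dütting, P., Feng, Z., Narasimhan, H., Parkes, D. and Ravindranath, S. S. (2022). Optimal auctions through deep learning: Advances in differentiable economics. arXiv:1706.03459, October 2022 version.
- Hartline, J., Kleinberg, R. and Malekian, A. (2011). Bayesian incentive compatibility via matchings. *SODA*.
- Metropolis, N., Rosenbluth, A., Rosenbluth, M., Teller, A. and Teller, E. (1953). Equation of state calculations by fast computing machines. *Journal of Chemical Physics*.
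- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.
- Rahme, J., Jelassi, S. and Weinberg, S. M. (2021). Auction learning as a two-player game. *ICLR*.
- Rubinstein, A. and Weinberg, S. M. (2018). Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *ACM Transactions on Economics and Computation*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Wang, T., Jiang, Y. and Parkes, D. (2024). GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. arXiv:2406.07428.
- You, S., Zhuang, Z., Wang, K. and Wang, Z. (2026). Bridging the gap between estimated and true regret. arXiv:2601.13489.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Let $\mathcal M_i$ be the set of incentive compatible, IR, single-bidder mechanisms $(x,\bar p)$ on $V_i$ with $\bar p\ge0$. It is a bounded convex subset of $L^2(F_i)$.

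It is also closed. An almost-everywhere limit satisfies the constraints on a set of full measure. The remaining types can be given their favorite option from the closure of the resulting menu, with $(0,0)$ added. Hence $\mathcal M_i$ is weakly compact.

For bounded Borel functions $\varphi_i:V_i\to\mathbb R^m_{\ge0}$ and $a\ge0$, define
$$\Pi_i=\max_{\mathcal M_i}\mathbf E[\bar p-\varphi_i\cdot x]\ge0,\qquad Q_{ij}(u)=\mathbf P(\varphi_{ij}(v_i)>u),$$
$$D_\varphi(a)=a\sum_i\Pi_i+\sum_j\int_0^\infty\Big[1-\prod_i\big(1-aQ_{ij}(u)\big)_+\Big]du .$$
A product of nonnegative, nonincreasing convex functions is convex. So $D_\varphi$ is concave and nondecreasing on $[0,\infty)$, with $D_\varphi(0)=0$. For $a\le1$, the $j$th integral is the expected maximum of $\varphi_{ij}$ over the bidders present.

**Lemma A.1.** *For $0<a\le1$, we have $\mathrm{OPT}(a)=\inf_\varphi D_\varphi(a)$, and some auction attains $\mathrm{OPT}(a)$.*

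*Proof.* The feasible allocation rules $g$ also form a weakly compact convex set in $L^2$. Let $z_i$ be bidder $i$'s interim allocation under $g$ when she is present. For $(x_i,\bar p_i)\in\mathcal M_i$, put
$$\mathcal L=a\sum_i\mathbf E\big[\bar p_i+\varphi_i\cdot(z_i-x_i)\big].$$
Its maximum over $(x,\bar p,g)$ is $D_\varphi(a)$.

For a function that is affine and continuous in each argument, a maximum over a compact convex set commutes with an infimum over a convex set (Sion, 1958). Therefore
$$\inf_\varphi D_\varphi(a)=\max\Big\{a\sum_i\mathbf E\bar p_i:\ x_i\le z_i\text{ almost everywhere, for all }i\Big\}.$$

Every BIC auction is feasible for this program. Conversely, given a feasible point, multiply $g_{ij}$ by $x_{ij}/z_{ij}$, with $0/0=0$. Charge bidder $i$ the fraction $\bar p_i/(v_i\cdot x_i)$ of her value for the resulting allocation.

It remains to treat the null set of types at which $x_i\le z_i$ fails. If exactly one bidder has such a type, give her $(x_i,\bar p_i)$ directly and give the others nothing. If several do, sell nothing. The result is an auction with interim rules $(x_i,\bar p_i)$. ∎

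Thus $\mathrm{OPT}(\cdot)$ is concave and nondecreasing, and it vanishes at 0. So $K$ exists and lies in $[0,\mathrm{OPT}]$. For $n=1$ we have $\mathrm{OPT}(a)=a\,\mathrm{OPT}$, so $K=\mathrm{OPT}$.

Let $\mathrm{OPT}_S$ be the optimal revenue from the set $S$ of bidders present. The seller can always run the optimal auction for $S$, so
$$\mathrm{OPT}(a)\ge\mathbf E\,\mathrm{OPT}_S=\mathrm{OPT}-(1-a)\sum_i(\mathrm{OPT}-\mathrm{OPT}_{-i})+O((1-a)^2).\tag{4}$$
This gives the second bound on $K$.

For uniform values, $\mathrm{OPT}\le m$, and separate Myerson auctions give
$$\mathrm{OPT}(\tfrac12)\ge m\Big(1-\int_0^1\big(1-\tfrac{1-u}4\big)^ndu\Big)\ge m\Big(1-\frac4{n+1}\Big).$$
By concavity, $K\le2(\mathrm{OPT}-\mathrm{OPT}(\frac12))\le8m/(n+1)$. ∎

### A.2 Proof of Theorem 2.1 and Corollary 2.1

We use Kantorovich duality (Villani, 2009, Theorem 5.10) in the following form. Given laws for $v\in V_i$ and $X\in[0,1]^m$, some coupling maximizes $\mathbf E[v\cdot X]$. There are continuous functions $U,P$ with $U(v)+P(x)\ge v\cdot x$ everywhere, and with equality almost surely under that coupling.

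**Lemma A.2.** *For every auction, every $\varphi$ and every $0<s<1$,*
$$(1-s)\,rev-irgt\le\int_s^1D_\varphi(1/t)\,dt .$$

*Proof.* We ration each bidder's interim allocations and resell them at market-clearing prices. Fix $i$. Let $w\sim F_i$, and let $B$ be an independent Bernoulli variable with mean $t$. Let $W_i(t)$ be the maximum of $\mathbf E[v\cdot X]$ over couplings of $v\sim F_i$ with $X=Bx_i(w)$. Values are bounded, so $W_i$ is Lipschitz.

**Step 1.** *We have $\sum_i(W_i(1)-W_i(s))\ge(1-s)\,rev-irgt$.*

Let $\bar U(v)=\sup_b(v\cdot x_i(b)-\bar p_i(b))$, which is nonnegative by IR. Then $v\cdot X\le\bar U(v)+B\bar p_i(w)$, and so
$$W_i(s)\le\mathbf E\bar U+s\,\mathbf E\bar p_i .$$
The coupling $v=w$ gives $W_i(1)\ge\mathbf E[v\cdot x_i(v)]$. Subtract, and sum over $i$.

**Step 2.** *For almost every $t\in(0,1)$, we have $\sum_iW_i'(t)\le D_\varphi(1/t)$.*

Take an optimal coupling at $t$, realized jointly with $(w,B)$. Take dual functions normalized so that $P(0)=0$. For every $t'$,
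$$W_i(t')\le\mathbf EU(v)+t'\,\mathbf EP(x_i(w)),$$
with equality at $t'=t$. Hence $tW_i'(t)=\mathbf EP(X)$ wherever the derivative exists.

Since $P(0)=0$, we have $U\ge0$. Since $X=0$ with positive probability, some $v_0$ has $U(v_0)=0$, and therefore $P(x)\ge v_0\cdot x\ge0$.

Almost surely, $X$ is a best choice for $v$ at the prices $P$. So the rule $v\mapsto(\mathbf E[X\mid v],\,\mathbf E[P(X)\mid v])$ belongs to $\mathcal M_i$, after a change on a null set. The definition of $\Pi_i$ now gives
$$W_i'(t)\le\frac{\Pi_i}t+\mathbf E\big[\varphi_i(v)\cdot x_i(w)\mid B=1\big].$$

Draw $(v_i,w_i)$ from this conditional law, independently across bidders. Then $w_i\sim F_i$, while $\mathbf P(\varphi_{ij}(v_i)>u)\le Q_{ij}(u)/t$. By independence and feasibility,
$$\sum_i\mathbf E[\varphi_i(v_i)\cdot x_i(w_i)]=\mathbf E\sum_i\varphi_i(v_i)\cdot g_i(w_1,\dots,w_n)\le\sum_j\mathbf E\max_i\varphi_{ij}(v_i).$$
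The right side is at most $\sum_j\int_0^\infty[1-\prod_i(1-Q_{ij}(u)/t)_+]\,du$. This proves Step 2, and integrating over $[s,1]$ proves the lemma. ∎

To prove the theorem, fix $\eta\in(0,1)$ and choose $\varphi$ with $D_\varphi(1)\le\mathrm{OPT}+\eta^2$. Since $D_\varphi$ is concave and $D_\varphi(1-\eta)\ge\mathrm{OPT}(1-\eta)$, every $a\ge1$ satisfies
$$D_\varphi(a)\le\mathrm{OPT}+\eta^2+(a-1)\,\frac{\mathrm{OPT}+\eta^2-\mathrm{OPT}(1-\eta)}\eta .$$
As $\eta\to0$, the right side tends to $\mathrm{OPT}+K(a-1)$, uniformly for $a\in[1,1/s]$. Lemma A.2 therefore gives
$$irgt\ge(1-s)(G+K)-K\ln(1/s).$$
Take $s=K/(G+K)$, or let $s\to0$ if $K=0$. This is (1).

The function $x-\ln(1+x)$ is increasing for $x\ge0$. At $x=\sqrt{2y}+y$ it is at least $y$, because $e^{\sqrt{2y}}\ge1+\sqrt{2y}+y$. Taking $y=\varepsilon/K$ gives $G\le\sqrt{2K\varepsilon}+\varepsilon$. For $K=0$ this bound is (1) itself.

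For the corollary, we may assume $b=\mathrm{OPT}/rev<1$. The left side of (1) decreases in $K$, and $K\le\mathrm{OPT}$. Hence
$$irgt\ge rev\,(1-b+b\ln b)\ge rev\,(1-b)^2/2,$$
which rearranges to the claim. ∎

### A.3 Proof of Theorem 3.1

Put $\beta=1+\tau$. For any menu, define $H(z)=\mathbf E[p(zv)]/z$. This is the revenue of the menu with all prices divided by $z$, so $0\le H\le\mathrm{OPT}$.

Consider the auction that allocates $x(Zv)$ and charges $\beta p(Zv)/Z$. It is IR by Lemma 3.1. Given $Z=z$, truthful utility is $(U(zv)-\tau p(zv))/z$, and no report yields more than $U(zv/\beta)/(z/\beta)$. By (2),
$$rev=\beta\,\mathbf EH(Z),\qquad rgt\le\mathbf E\Big[\tau H(Z)-\int_{Z/\beta}^ZH(u)\frac{du}u\Big].\tag{5}$$

**Part (a).** Take the menu of an optimal mechanism. The convex function $U$ is differentiable almost everywhere, so almost every type has a unique best option. Hence $H(1)=\mathrm{OPT}$.

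We claim that $H'(1)=0$. For a unit vector $\omega$, let $\nu_\omega$ be the Stieltjes measure of $r\mapsto p(r\omega)$. This function is bounded and nondecreasing, and it tends to 0 as $r\to0$. With $f$ the density, put $N_\omega(r)=\int_r^\infty f(u\omega)u^{m-1}du$. Polar coordinates and Fubini's theorem give
$$zH(z)=\iint N_\omega(r/z)\,\nu_\omega(dr)\,d\omega .$$

The integrand is uniformly Lipschitz in $z$ near 1. Its right derivative at $z=1$ is $r^mf(r^-\omega)$, and its left derivative is $r^mf(r^+\omega)$. Dominated convergence and the absence of upward jumps give $H'_+(1)\ge H'_-(1)$. But $H$ has a maximum at 1, so $H'_+(1)\le0\le H'_-(1)$. This proves the claim.

Thus $\mathrm{OPT}-H(u)$ is $o(|\ln u|)$ near $u=1$ and $O(|\ln u|)$ everywhere. Also, $\ln Z$ is $\tau$ times a standard exponential variable. Dominated convergence in (5) gives, with $K=\mathrm{OPT}$,
$$rev=\mathrm{OPT}+K\tau+o(\tau),\qquad rgt\le K\tau^2/2+o(\tau^2).\tag{6}$$

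For fixed $\eta\in(0,1)$, the choice $\tau=(1-\eta)\sqrt{2\varepsilon/K}$ has regret at most $\varepsilon$ when $\varepsilon$ is small. Letting $\eta\to0$ gives the lower bound. Theorem 2.1 gives the upper bound.

**Part (b).** By rescaling values, assume $K=1$, and put $\tau=G$. Let $v\in[1,L]$ with $\mathbf P(v\ge u)=1/u$ on that interval, so that $\mathrm{OPT}=1$. Use the menu that posts the price $L/\beta$. Then $H=1$ on $(1/\beta,L/\beta)$.

As $L\to\infty$, (5) gives $rev\to1+G$ and $\limsup rgt\le G-\ln(1+G)$. Theorem 2.1 gives the matching lower limit. ∎

**Extensions.** For a unit-demand bidder, restrict allocations to $\sum_jx_j\le1$ throughout and take $\varphi=0$ in Lemma A.2. Both bounds then hold unchanged.

Upward jumps of $f$ affect the argument only where they meet an atom of $\nu_\omega$. For the finite optimal menus of Settings B and C, given in Dütting et al. (2022), no indifference line contains an edge of the support. Such a meeting therefore occurs on only finitely many rays, and part (a) still holds.

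### A.4 Proof of Theorem 3.2

Myerson's identity says that $\mathbf E\bar p\le\mathbf E[\psi_ix]$ on $\mathcal M_i$, with equality for posted prices. So the choice $\varphi_i=(\psi_i)_+$ has $\Pi_i=0$ and $D_\varphi(a)=\mathbf E\,\mathrm{OPT}_S$ for $a\le1$. The inequality in (4) is therefore an equality.

Using $\int_\theta^1\psi_if_i=\theta(1-F_i(\theta))$, and writing $\theta_i=\theta_i(v_{-i})$, we get
$$K=\sum_i\mathbf E\big(\psi_i(v_i)-\psi_i(\theta_i)\big)_+=\sum_i\mathbf E\big[h_i(\theta_i)(1-F_i(\theta_i))\big]=\sum_i\mathbf E\big[h_i(\theta_i)^2f_i(\theta_i)\big].\tag{7}$$
This is positive because $\theta_i<1$ almost surely.

Now consider auction (3), in which $\theta_i=\theta_i(y_{-i})$. Since $\psi_i(\theta_i)\ge0$, we have $0\le h_i(\theta_i)\le\theta_i$. Lemma 3.1, applied conditionally on $y_{-i}$, shows that the auction is IR. To take limits, write $Z_i=e^{\tau\xi_i}$ with fixed standard exponential variables $\xi_i$.

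*Revenue.* Without the surcharge, revenue is the expected true virtual value of the winner. The functions $\psi_i$ are Lipschitz. So this virtual value falls short of $\max_i\psi_i(v_i)_+$ by $O(\max_i(Z_i-1))$, and only when the perturbation changes the allocation. The probability of a change tends to 0, and $\mathbf E\max_i(Z_i-1)^2=O(\tau^2)$. By Cauchy–Schwarz, the loss is $o(\tau)$.

By dominated convergence and (7), the surcharge collects
$$\tau\sum_i\mathbf E\Big[\frac{h_i(\theta_i)}{Z_i}\big(1-F_i(\theta_i/Z_i)\big)\Big]=K\tau+o(\tau).$$

*Regret.* Fix $v_{-i}$ and all the $Z_l$. Put $T=\theta_i/Z_i$ and $\delta=\tau h_i(\theta_i)/Z_i$. Bidder $i$'s regret is at most $T+\delta-v_i$ for $v_i\in(T,T+\delta)$, and is zero otherwise. Integrating over $v_i$, and again using dominated convergence and (7), gives $rgt\le K\tau^2/2+o(\tau^2)$.

Thus (6) holds, and we conclude as in Appendix A.3. ∎

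### A.5 Proof of Theorem 3.3

Some zero-regret auction $(g,p)$ attains $R=\mathrm{Rev}(0)>0$. To see this, take a maximizing sequence. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. Use their limit where it exists, and sell nothing elsewhere. The incentive inequalities pass to the limit.

**The construction.** Let $\sigma$ be small, $\tau=\sigma/A$ and $\beta=1+\tau$, where the constant $A\ge1$ is chosen below. Constants in $O(\cdot)$ do not depend on $A$.

Independently for each bidder, draw $\xi_i\sim U[-\sigma,\sigma]$ and put $Z_i=e^{\xi_i}$. Accept the perturbed bid $y_i=Z_iv_i$ with probability
$$\min\{1,\ Z_i^mf_i(Z_iv_i)/f_i(v_i)\},$$
where $f_i=0$ outside the cube. Otherwise set $y_i=v_i$. Allocate $g(y)$ and charge bidder $i$ the amount $\beta p_i(y)/Z_i$. Step 3 will modify this rule to make it IR.

The measure $\min\{f_i(v),e^{m\xi}f_i(e^\xi v)\}\,dv\,d\xi$ is invariant under $(v,\xi)\mapsto(e^\xi v,-\xi)$. Hence $y_i\sim F_i$.

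Call $\{\|v_i\|_\infty>e^{-\sigma}\}$ the *top layer*. It has probability $O(\sigma)$. Outside it, the rejection probability is $O(\sigma)$ for every $v_i$ and $\xi_i$. Also, for $z=1+O(\sigma)$, the law of $zv_i$ is within $O(\sigma)$ of $F_i$ in total variation.

For fixed $i$ and $y_{-i}$, form a menu from the closure of bidder $i$'s options under $(g,p)$, with $(0,0)$ added. Let $U$, $x(\cdot)$ and $p(\cdot)$ refer to this menu, as in Section 3. Its prices are at most $m$. Since regret is zero, its best choices agree with $(g_i,p_i)$ almost everywhere. Below we drop the subscript $i$.

**Step 1.** *Revenue is at least $\beta R-O(\sigma^2)$.*

Given $\xi$, the law of $y$ is within $O(\sigma)$ of $F$. Since $\mathbf E\xi=0$, we get $\mathbf E[\xi p(y)]=O(\sigma^2)$. Now use $1/Z\ge1-\xi$.

**Step 2.** *Regret is $O(\sigma^2)$, even if leaving the auction counts as a deviation.*

Fix $y_{-i}$ and $Z$, and let $w=Zv/\beta$. No deviation yields more than $(\beta/Z)U(w)$. Truthful bidding yields $(\beta/Z)[U(y)+(w-y)\cdot x(y)]$.

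We have $w=(1+\zeta)y$ with $|\zeta|\le3\sigma$. The function $\zeta\mapsto U((1+\zeta)y)-U(y)-\zeta\,y\cdot x(y)$ is convex and nonnegative. The gap between the two utilities is therefore at most
$$2\big[U((1+3\sigma)y)+U((1-3\sigma)y)-2U(y)\big].$$
The expectation of the bracket is a second difference of $z\mapsto\mathbf EU(zy)$. The derivative of this function is $z^{-1}\mathbf E[zy\cdot\nabla U(zy)]$. By the total variation bound, it varies by $O(\sigma)$ on $[1-3\sigma,1+3\sigma]$. This proves Step 2.

**Step 3.** *IR can be restored at a revenue cost of $O(\tau/A)+o(\tau)$.*

At every profile where a bidder's expected utility is negative, give her nothing and charge her nothing. This raises her truthful utility and adds only the null option, so Step 2 remains valid. We bound the lost payments separately outside and inside the top layer.

*Outside the top layer.* Fix $v_{-i}$. Averaging over $Z$ and $y_{-i}$, put
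$$u(v)=\mathbf E[U(Zv)/Z],\qquad\pi(v)=\mathbf E[p(Zv)/Z].$$
Since prices are nondecreasing along rays, $\mathbf Ep(v)\le3\pi$. So the bidder's expected payment is at most $2\pi$.

Her utility is $(U(Zv)-\tau p(Zv))/Z$ on acceptance, and at least $-O(\sigma)p(v)$ on rejection. Its expectation is thus at least $u/2-\tau\pi-O(\sigma^2)\pi$. For small $\sigma$, a violation of IR implies $u\le3\tau\pi$.

On the other hand, $u\ge\sigma\pi^2/(2m)$. To see this, fix $y_{-i}$ and consider $s\mapsto e^{-s}U(e^sv)$ on $[-\sigma,\sigma]$. It is nonnegative, and by (2) its slope is $e^{-s}p(e^sv)\in[0,2m]$. If its average slope is $\pi_0$, its final value is at least $2\sigma\pi_0$. Its average value is then at least $\sigma\pi_0^2/(2m)$. Jensen's inequality over $y_{-i}$ gives the claim.

A violation therefore implies $\pi\le6m/A$, and hence $u\le18m\tau/A$. Along a ray,
$$\frac d{ds}u(e^sv)=u(e^sv)+\pi(e^sv)\ge\pi(e^sv).$$
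So the integral of $\pi(e^sv)\,ds$ over the part of the ray where $u\le18m\tau/A$ is at most $18m\tau/A$. The density is bounded, so integrating over rays bounds the lost payments by $O(\tau/A)$.

*Inside the top layer.* Let $E$ be the event that $v$ is in the top layer and IR fails. Then $\mathbf P(E)=O(\sigma)$. Realized utility differs from $U(y)$ by $O(\sigma)$, so $\mathbf E[U(y);E]=O(\sigma^2)$. By Markov's inequality, the lost payments are at most
$$O(\sigma^{3/2})+2\,\mathbf E\big[p(y);\ U(y)\le\sqrt\sigma,\ \|y\|_\infty\ge e^{-2\sigma}\big].$$

Fix $y_{-i}$ and a ray that leaves the cube at $\omega$. If $U(\omega)>0$, the last event misses this ray for small $\sigma$. If $U(\omega)=0$, then $U$ and $p$ vanish on the ray before $\omega$. The event has radial width $O(\sigma)$, and the perturbed bid profile is distributed according to the prior. Dominated convergence shows that the last term is $o(\sigma)$. This proves Step 3.

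For a large fixed $A$, revenue is thus at least $R+R\tau/2$, and regret is $O(A^2\tau^2)$. This proves the first claim.

For the second claim, start from an optimal BIC auction and apply the same argument to its interim menus. This is valid because $y_{-i}\sim F_{-i}$. Convert the resulting interim IR payments to ex post IR payments by the proportional rule of Lemma A.1. Theorem 2.1 supplies the matching upper bound. ∎

### A.6 Proof of Corollary 4.1

(a) At total regret $\varepsilon$ the penalty is $O(\varepsilon)$, while the attainable revenue gain is $\Omega(\sqrt\varepsilon)$.

(b) Revenue is bounded, so the maximizer's regret $\varepsilon$ tends to 0. With $s=\lambda\sqrt{2\varepsilon/K}$,
$$\lambda\big(\mathrm{Rev}(\varepsilon)-\mathrm{OPT}-\lambda\varepsilon\big)=(1+o(1))Ks-Ks^2/2 .$$
Comparison with $s=1$ forces $s\to1$. All three claims follow.

(c) Let $\varepsilon_k$ be the regret at step $k$. It maximizes $\mathrm{Rev}(\varepsilon)-\lambda^{(k)}\varepsilon-\rho\varepsilon^2/2$. Since $\mathrm{Rev}$ is concave, it also maximizes $\mathrm{Rev}(\varepsilon)-\lambda^{(k+1)}\varepsilon$, where $\lambda^{(k+1)}=\lambda^{(k)}+\rho\varepsilon_k$.

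Suppose the multipliers were bounded by $\bar\lambda$. Then $\varepsilon_k\to0$, and so $\mathrm{Rev}(\varepsilon)-\bar\lambda\varepsilon\le\mathrm{OPT}$ for all $\varepsilon$. This contradicts Theorem 3.1(a).

So $\lambda^{(k)}\to\infty$, and part (b) gives $\lambda^{(k+1)}-\lambda^{(k)}\sim\rho K/(2(\lambda^{(k+1)})^2)$. The increments of $(\lambda^{(k)})^3$ therefore tend to $3\rho K/2$. The claim about revenue follows from part (b). ∎

### A.7 Proof of Theorem 5.1

Utility, revenue and regret add over items, so take $m=1$. A winner has the strictly smallest score $(1-v_i)/Z_i$, so the allocation is feasible. Since $Z_iS_i<1$, payments are nonnegative. Direct integration gives
$$\mathbf EZ=\mu,\qquad\mathbf EZ^2=1+2I,\qquad\mathbf E[Z^2;Z<2]=\alpha I .$$

*IR.* A bidder with $S_i=0$ never wins. Condition on $S_i=S>0$, and put $z=(1-v_i)/S$. Her expected utility is
$$S\Big(\mathbf E(Z-z)_+-\frac1\alpha\,\mathbf E[Z;\ z<Z<2]\Big).$$
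For $1\le z<2$, both terms in the parentheses equal $\int_z^2u^{-\alpha}du$. For $z<1$ the utility is $S(1-z)$, and for $z\ge2$ it is zero.

*Revenue and regret.* For $0\le s\le1/2$, we have $\mathbf P((1-v_l)/Z_l\le s)=\mu s$. So $X=\mu S_i$ is distributed as the minimum of $1/2$ and $n-1$ independent $U[0,1]$ variables. This is the law of $1-\theta_i$ in Myerson's auction. Hence $M_n=n\,\mathbf E[X-X^2]$, and $\kappa_n=n\,\mathbf EX^2$ by (7).

Given $S$ and $Z$, the bidder wins with probability $ZS$. Her expected payment given $S$ is therefore
$$\mu S-(1+2I)S^2+IS^2=X-\frac{1+I}{\mu^2}X^2 .$$
As in Appendix A.4, a surcharge $\delta$ causes expected regret at most $\delta^2/2$. Her regret given $S$ is thus at most $IS^2/(2\alpha)=IX^2/(2\alpha\mu^2)$. Taking expectations and summing over bidders completes the proof. ∎
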